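\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Stability of the Ergodic Theorem under Small Violations of
Randomness, Property (T), and the Entropy Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin showed that an arbitrarily slow growth of the randomness deficiency
can destroy Birkhoff's ergodic theorem. We determine the infinite finitely
generated groups for which this happens. Consider the binary shift and
averages along a lazy symmetric finitely supported random walk. Either every
sublinear deficiency is tolerated by all computable invariant measures, or no
computable unbounded nondecreasing bound on the deficiency is tolerated by all
computable ergodic measures. The first case holds relative to every oracle
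solving the word problem if and only if the group has Kazhdan's property (T).
For such groups the best degree of stability is linear in the radius of the
observed ball.

We also prove an exact result of classical ergodic theory. For a Kazhdan
group, the worst large deviation exponent of random walk averages of bounded
functions, over all probability preserving actions, equals the infimum of the
Furstenberg entropies of the non-invariant ergodic stationary actions.
\end{abstract}

\section{Introduction}

This paper is about the amount of non-randomness that the ergodic theorem can
tolerate. The deficiency of randomness of a finite sample $w$ with respect to
a computable measure $P$ is $-\log P(w)-Km(w)$, where $Km$ is monotonic
complexity.\footnote{Logarithms, entropies and Lyapunov exponents are taken
to the base 2; $\ln$ is the natural logarithm.} It is bounded exactly along
the Martin-L\"of random sequences. A probability law is stable, with degree
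of stability $\sigma$, if it remains true when the deficiency grows like an
unbounded function $\sigma(n)$.

Schnorr~\cite{Sch} and Vovk~\cite{Vov} found the degree $o(n)$ for the strong
law of large numbers and $o(\log\log n)$ for the law of the iterated
logarithm. V'yugin~\cite{Vyu} showed that ergodic theory behaves differently.
Each computable ergodic transformation has some degree of stability, but no
degree serves all of them, and a non-ergodic transformation may have none.
Universal data compression has no uniform degree either. Relatedly, Schnorr
randomness suffices for Birkhoff's theorem in the ergodic case, while in
general Martin-L\"of randomness is sufficient~\cite{Vyu98} and
necessary~\cite{FT}. Moriakov~\cite{Mor} proved the ergodic theorem at
Martin-L\"of random points for ergodic actions of amenable groups.

What causes the instability, and how much deficiency is tolerated when the
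cause is absent? We show that the answers depend on the acting group. Let
$\Gamma$ be an infinite finitely generated group. We observe a configuration
$\omega\in\{0,1\}^\Gamma$ on the ball of radius $n$, and average over $n$
steps of a lazy symmetric random walk on the generators.

Theorems~\ref{th-stable} and~\ref{th-unstable} form a dichotomy. If every
computable function of negative type on $\Gamma$ is bounded, then every
$\sigma(n)=o(n)$ is a degree of stability for all computable invariant
measures, ergodic or not. Otherwise both kinds of instability found by
V'yugin occur, and they occur for every computable consistent estimator of
the frequency of ones. Computability is understood relative to an oracle that
solves the word problem. The first case holds for all such oracles if and
only if $\Gamma$ has property (T) (Theorem~\ref{th-T}).

For Kazhdan groups we then find the exact universal rate of large deviations.
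Let $A^nf$ be the averages of $f$, and $\hat f$ their limit.
Theorems~\ref{th-LD} and~\ref{th-tight} give, for every $0<\delta<1$,
\begin{equation}\label{main}
\lim_{n\to\infty}-\frac1n\log\ \sup\, m\{|A^nf-\hat f|>\delta\}=h_* .
\end{equation}
The supremum is over all probability preserving actions on spaces $(X,m)$ and
all measurable $f:X\to[0,1]$. The number $h_*$ is the {\it entropy gap}, the
infimum of the Furstenberg entropies of the non-invariant ergodic stationary
actions. Formula (\ref{main}) needs neither symmetry nor finite support of
the walk. For $SL_d(\mathbb Z)$, $d\ge3$, with a Furstenberg measure of finite
first moment, it shows that the worst exponent is attained by a linear action
on the torus (Corollary~\ref{cor-SL}).

In algorithmic terms, $h_*n$ is the exact threshold of deficiency below which
a sample of radius $n$ from an ergodic measure must have the correct average.
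If the bound $cn$ is imposed at all radii at once, the ergodic theorem is
stable for $c<h_*/\ell$ and can fail for $c>h/\ell$, where $h$ and $\ell$ are
the entropy and the speed of the walk. We do not determine the critical
constant between these two values.

Several ingredients come from earlier work. It is well known that a spectral
gap yields universal rates in ergodic theorems; see Furman and
Shalom~\cite{FS} and Dru\c tu and Nowak~\cite{DN}. Nevo~\cite{Nev} proved
that $h_*>0$ for Kazhdan groups by bounding it below in terms of the spectral
gap; see also Bowen, Hartman and Tamuz~\cite{BHT}. Anderson-Sackaney, de
Laat, Samei and Wiersma~\cite{ALSW} express the entropy of the Poisson
boundary through $\ell^p$ norms, $p\to1$, for groups with rapid decay. We too
let $p\to1$, but we need the least entropy of a stationary action, not the
largest. The use of Gaussian fields in the absence of property (T) is due to
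Connes and Weiss~\cite{CW}. Glasner and Weiss~\cite{GW} showed that property
(T) governs the topology of the set of ergodic measures on $\{0,1\}^\Gamma$.

\section{Preliminaries}

Let $\Gamma$ be an infinite group generated by a finite symmetric set $S$
containing the identity $e$. Write $|g|$ for the word length and $B_n$ for
the ball $\{g:|g|\le n\}$. A probability measure $\mu$ on $\Gamma$ is
{\it admissible} if $\mu(s)>0$ for all $s\in S$. It is {\it simple} if, in
addition, it is symmetric, is supported on $S$, and has rational weights. In
all algorithmic statements $\mu$ is simple.

All measure spaces are standard. If $\Gamma$ acts on $(X,m)$ preserving the
probability $m$, put
$$
Af(x)=\sum_g\mu(g)f(gx),\qquad\mbox{so that}\qquad
A^nf(x)=\sum_g\mu^{*n}(g)f(gx).
$$
Let $\hat f$ be the conditional expectation of $f$ given the invariant sets.
Then $A^nf\to\hat f$ in $L^2$.

The group has {\it property} (T) if there is a $\kappa>0$ such that, in any
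unitary representation without nonzero invariant vectors, each unit vector
$v$ satisfies $\|sv-v\|\ge\kappa$ for some $s\in S$. For this $s$ we have
$\|sv+v\|\le\sqrt{4-\kappa^2}$. Hence for admissible $\mu$ there is a
$\rho<1$ such that, in every action,
\begin{equation}\label{gap}
\|Af-\hat f\|_2\le\rho\|f-\hat f\|_2 .
\end{equation}
A function $\psi$ on $\Gamma$ is of {\it negative type} if
$\psi(g'g^{-1})=\|x_{g'}-x_g\|^2$ for some vectors $x_g$ in a Hilbert space.
Then $\sqrt\psi$ is symmetric and subadditive. By the Delorme--Guichardet
theorem, $\Gamma$ has property (T) if and only if all such functions are
bounded. By Schoenberg's theorem, $\exp(-t\psi(g'g^{-1}))$ is a positive
definite kernel for $t>0$. For these facts see~\cite{BHV}.

A {\it stationary space} is a probability space $(Y,\nu)$ with an action of
$\Gamma$ such that $\sum_g\mu(g)\,g\nu=\nu$. The measure $\nu$ is then
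quasi-invariant. Its Jacobian is defined by $\nu(gD)=\int_DJ(g,y)\,d\nu$ and
satisfies $J(g'g,y)=J(g',gy)J(g,y)$. The {\it Furstenberg entropy} is
$$
h_\mu(\nu)=-\sum_g\mu(g)\int\log J(g,y)\,d\nu(y).
$$
Every term is nonnegative, and the sum vanishes only for invariant $\nu$.
Define
$$
h_*=\inf\{h_\mu(\nu):(Y,\nu)\mbox{ is stationary, ergodic and not invariant}\}.
$$
Let $\mu$ be simple and let $g_1,g_2,\dots$ be independent with law $\mu$.
Almost surely and in the mean,
\begin{equation}\label{walk}
-\frac1n\log\mu^{*n}(g_n\cdots g_1)\to h,\qquad
\frac1n|g_n\cdots g_1|\to\ell
\end{equation}
for some constants $h$ and $\ell$. If $\Gamma$ has property (T), then
$0<h_*\le h<\infty$ and $0<\ell\le1$; see \cite{KV,Nev}.

Let $\Omega=\{0,1\}^\Gamma$, with the shift $(g\omega)(g')=\omega(g'g)$, and
put $\chi(\omega)=\omega(e)$. A {\it field} is a random element of $\Omega$.
The {\it density} of an invariant field is the probability that its value at
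$e$ is 1. We will use a standard test of ergodicity. A countable jointly
invariant family of fields is ergodic if
\begin{equation}\label{erg}
\inf_g|\Pr(E\cap g^{-1}E)-\Pr(E)^2|=0
\end{equation}
for all events $E$ that depend on finitely many values. Indeed, such events
approximate any invariant event.

We fix an oracle that solves the word problem of $\Gamma$. All notions of
computability, complexity and randomness are relative to it. If the word
problem is decidable, the oracle may be empty. For these notions
see~\cite{LV}.

List $\Gamma$ computably in order of nondecreasing length. The restriction
$\omega^n$ of $\omega$ to $B_n$, called a {\it pattern}, becomes an initial
segment of a binary sequence. We identify a pattern with its cylinder set.
The deficiency with respect to a measure $P$ is
$$
d_n(\omega)=-\log P(\omega^n)-Km(\omega^n).
$$
We call $\omega$ {\it $\sigma$-random} if $d_n(\omega)\le\sigma(n)+O(1)$. An
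{\it order} is a computable unbounded nondecreasing function. A total Solovay
test is a computable sequence of cylinders whose measures form a series
converging at a computable rate. A point is Schnorr random if it lies in only
finitely many cylinders of each such test.

Let $P$ be invariant. We say that {\it the ergodic theorem holds at} $\omega$
if $A^nf(\omega)$ converges for every continuous $f$, and the limit is
$\int f\,dP$ when $P$ is ergodic. It suffices to check this for indicators of
patterns. A function $\sigma$ is a {\it degree of stability} for $P$ if the
ergodic theorem holds at every $\sigma$-random point.

\begin{lemma}\label{def}
Let $P$ be a computable measure.

(a) Let $r(k)$ be computable, and let $U_k$ be uniformly enumerable sets of
patterns on $B_{r(k)}$ with $P(U_k)=O(2^{-ck})$, where $c>0$ is rational.
Then $d_{r(k)}(\omega)\ge ck-2\log k-O(1)$ uniformly in $k$ and
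$\omega\in U_k$.

(b) Every set $U$ of patterns on $B_n$ with $P(U)>0$ contains an $\omega$
with $d_n(\omega)\le-\log P(U)$.

(c) For any probability measure $Q$ and $Q$-almost every $\omega$,
$$
d_n(\omega)\le\log\frac{Q(\omega^n)}{P(\omega^n)}+O(1).
$$

(d) A point that is $\sigma$-random for every order $\sigma$ is Schnorr
random.
\end{lemma}
{\it Proof}. (a) The function
$w\mapsto\sum_{k:\,w\in U_k}P(w)2^{ck}k^{-2}$ is lower semicomputable and
summable. By the coding theorem it is $O(2^{-KP(w)})$, where $KP$ is prefix
complexity, and $Km\le KP+O(1)$.

(b) The sum of $2^{-Km(w)}$ over pairwise incomparable strings is at most 1.
So $2^{-Km(w)}\le P(w)/P(U)$ for some $w\in U$.

(c) For the same reason, the minimal patterns with $2^{-Km(w)}>2^jQ(w)$ have
total $Q$-measure at most $2^{-j}$. Let $j\to\infty$.

(d) After omitting finitely many terms, split a total Solovay test computably
into finite blocks $U_k$ with $P(U_k)\le2^{-2k}$. Regard $U_k$ as a set of
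patterns on $B_{r(k)}$, with $r$ computable and strictly increasing. Put
$\sigma(n)=\min\{k:r(k)\ge n\}$. By (a), a $\sigma$-random point lies in only
finitely many $U_k$. $\triangle$

\section{Algorithmically stable ergodic theorems}

\subsection{From large deviations to stability}

As in \cite{Vyu}, stability will be derived from an effective rate of
convergence.

\begin{proposition}\label{suff}
Let $P$ be computable and invariant, and let $f$ be the indicator of a
pattern. Suppose that, for some rational $c,\gamma>0$ and all large $n$,
\begin{equation}\label{dev}
P\{|A^nf-\hat f|>2^{-\gamma n}\}\le2^{-cn}.
\end{equation}
Let $\omega$ be Schnorr random, or $c'n$-random for some $c'>0$ with
$c'\ell<c$. Then $A^nf(\omega)$ converges. If $P$ is ergodic, the limit is
$\int f\,dP$.
\end{proposition}
{\it Proof}. Take a rational $\ell'>\ell$, with $c'\ell'<c$ in the second
case. By (\ref{walk}), for some $k$ the mean length of a product of $k$ steps
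is less than $\ell'k$. Split the walk into blocks of $k$ steps. Hoeffding's
inequality shows that $\mu^{*n}\{|g|>\ell'n\}$ decreases exponentially. Hence
the rational valued function
$$
F_n(\omega)=\sum_{|g|\le\ell'n}\mu^{*n}(g)f(g\omega)
$$
differs from $A^nf$ by $O(2^{-\gamma'n})$ uniformly, for some $\gamma'>0$.
Both $F_n$ and $F_{n+1}$ depend only on a ball of computable radius
$r(n)=\ell'n+O(1)$.

Choose a rational $\theta<1$ greater than $2^{-\gamma}$ and $2^{-\gamma'}$.
Let $U_n$ consist of the patterns on $B_{r(n)}$ with
$|F_{n+1}-F_n|>\theta^n$. If $P$ is ergodic, compute a rational $q_n$ within
$\theta^n/2$ of $\int f\,dP$, and add to $U_n$ the patterns with
$|F_n-q_n|>\theta^n$. The sets $U_n$ are uniformly decidable, and
$P(U_n)=O(2^{-cn})$ by (\ref{dev}).

It suffices to show that $\omega$ lies in finitely many $U_n$. These sets
form a total Solovay test, which settles the first case. In the second,
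$\omega\in U_n$ and Lemma~\ref{def}(a) give
$cn-O(\log n)\le c'\ell'n+O(1)$. This fails for large $n$. $\triangle$

\begin{theorem}\label{th-stable}
Suppose that every computable function of negative type on $\Gamma$ is
bounded. Let $P$ be a computable invariant measure. Then every
$\sigma(n)=o(n)$ is a degree of stability for $P$, and the ergodic theorem
holds at every Schnorr random point.
\end{theorem}
{\it Proof}. We use an effective form of Guichardet's argument. Let $\pi$ be
the representation of $\Gamma$ on the real space $L^2(P)$. The operator $A$
is self-adjoint, its spectrum lies in $[2\mu(e)-1,1]$, and
\begin{equation}\label{energy}
\sum_s\mu(s)\|\pi(s)v-v\|^2=2\langle v-Av,v\rangle .
\end{equation}
Let $f$ be the indicator of a pattern. We claim that its spectral projection
to some open interval $(1-\delta,1)$ is zero.

Suppose not. Given $k\ge1$, take this projection for a small $\delta$ and
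scale it to a vector $v$ of norm $k$. Since $\langle A^nv,v\rangle\to0$, we
have $\langle\pi(g)v,v\rangle<k^2/2$ for some $g$. Together with
(\ref{energy}), this gives
\begin{equation}\label{almost}
\|\pi(s)v-v\|<2^{-k}\mbox{ for all }s\in S,\qquad
\|\pi(g)v-v\|>k\mbox{ for some }g.
\end{equation}
The vector $v$ is a limit of rational linear combinations of the $A^jf$. So
one of these combinations satisfies (\ref{almost}). As $P$ is computable, we
can find such a combination $v_k$ by search. The function
$$
\psi(g)=\sum_k\|\pi(g)v_k-v_k\|^2
$$
is of negative type and unbounded. It is computable because its $k$th term is
at most $|g|^24^{-k}$. This contradiction proves the claim.

It follows that $\|A^nf-\hat f\|_2\le2^{-2\gamma n}$ for some rational
$\gamma>0$. Chebyshev's inequality gives (\ref{dev}) with $c=2\gamma$, and
Proposition~\ref{suff} applies. $\triangle$

\subsection{Large deviations for Kazhdan groups}

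In this subsection $\Gamma$ has property (T), and $\mu$ is any admissible
measure. Chebyshev's inequality and (\ref{gap}) give the large deviation
exponent $2\log(1/\rho)$. We replace it by $h_*$, which will turn out to be
optimal.

\begin{theorem}\label{th-LD}
Let $\Gamma$ have property (T), let $\mu$ be admissible, and let $0<c<h_*$.
There are $\gamma>0$ and $n_0$ such that
$$
m\{|A^nf-\hat f|>2^{-\gamma n}\}\le2^{-cn}
$$
for all $n\ge n_0$, all probability preserving actions of $\Gamma$ on
$(X,m)$, and all measurable $f:X\to[0,1]$.
\end{theorem}
Densities evolve under the adjoint operator
$T\varphi(x)=\sum_g\mu(g)\varphi(g^{-1}x)$. The main step is an inequality of
Doeblin--Fortet type. It says that a concentrated density spreads out at
least at the rate $h_*$.

\begin{proposition}\label{LY}
For $0<c<h_*$ there are $p\in(1,2)$, an integer $L\ge1$ and a constant $C$
such that
$$
\|T^L\varphi\|_p\le2^{-c(p-1)L}\|\varphi\|_p+C\|\varphi\|_1
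$$
for every ergodic probability preserving action and every nonnegative
$\varphi\in L^p$.
\end{proposition}
{\it Proof}. Suppose that this is false, and fix $c'\in(c,h_*)$. From the
counterexamples we will build a stationary space of entropy at most $c'$ that
has no invariant component.

{\it Step 1. Approximate eigenfunctions.} Fix $p\in(1,2)$, and put
$\alpha=2^{-c(p-1)}$ and $\beta=2^{-c'(p-1)}<\alpha$. We find an ergodic
action and a function $v\ge0$ with
\begin{equation}\label{v}
\|v\|_p=1,\quad \|v\|_1\le p-1,\quad Tv\le2v,\quad
\|(\beta v-Tv)_+\|_p\le(p-1)^2 .
\end{equation}
For any $L$ and $C$, some ergodic action has a $\varphi\ge0$ with
$\|\varphi\|_p=1$ and $\|T^L\varphi\|_p>\alpha^L+C\|\varphi\|_1$. Since $T$
is a contraction, $\|\varphi\|_1<1/C$. Put
$$
w=\sum_{j=0}^L\beta^{-j}T^j\varphi,\qquad
R=\sum_{j\ge0}2^{-j-1}T^j,\qquad v=\frac{Rw}{\|Rw\|_p}.
$$
The operator $R$ is a positive contraction commuting with $T$, and
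$TR=2R-I$. So $Tv\le2v$. Also $Tw\ge\beta(w-\varphi)$ and
$\|Rw\|_p\ge\frac12\|w\|_p\ge\frac12(\alpha/\beta)^L$. Therefore
$$
\|(\beta v-Tv)_+\|_p\le2(\beta/\alpha)^L,\qquad
\|v\|_1\le2(L+1)\beta^{-L}/C.
$$
Taking first $L$ and then $C$ large, we obtain (\ref{v}).

{\it Step 2. A limit space.} Put $K=2/\min_{s\in S}\mu(s)$. From $Tv\le2v$ we
get $v(sx)\le Kv(x)$ for $s\in S$. Thus $\{v>0\}$ is invariant, and $v>0$
almost everywhere. Let
$$
Y=\{u:\Gamma\to(0,\infty)\ :\ u(e)=1,\ u(sg)\le Ku(g)
\mbox{ for all }s\in S,\ g\in\Gamma\}.
$$
Since $K^{-|g|}\le u(g)\le K^{|g|}$, this space is compact under pointwise
convergence. It does not depend on $p$. The group acts on it continuously by
$(gu)(g')=u(g'g)/u(g)$.

The functions $u_x(g)=v(gx)/v(x)$ lie in $Y$, and $u_{gx}=gu_x$. Let $\nu_p$
be the law of $u_x$ when $x$ has the law $v^p\,dm$. By invariance of $m$, for
every continuous $F$,
\begin{equation}\label{confp}
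\int F(gu)\,u(g)^p\,d\nu_p=\int F(u_{gx})\,v(gx)^p\,dm=\int F\,d\nu_p .
\end{equation}
In particular $\int u(g)^p\,d\nu_p=1$, and so $\int u(g)\,d\nu_p\le1$. Let
$\nu$ be a weak limit of $\nu_p$ along a sequence $p\to1$. Then
\begin{equation}\label{conf}
\int F(gu)\,u(g)\,d\nu=\int F\,d\nu .
\end{equation}
This means that $\nu$ is quasi-invariant, with Jacobian $J(g,u)=u(g)$.

{\it Step 3. The measure $\nu$ is stationary.} Put
$a(u)=\sum_g\mu(g)u(g^{-1})$. This is the density of $\sum_g\mu(g)\,g\nu$
with respect to $\nu$, so $\int a\,d\nu=1$. Also $a(u_x)=Tv(x)/v(x)$. By
H\"older's inequality and (\ref{v}),
\begin{equation}\label{sub}
\int(\beta-a)_+\,d\nu_p=\int(\beta v-Tv)_+\,v^{p-1}\,dm\le(p-1)^2 .
\end{equation}
For a finite set $W\subset\Gamma$, let $a_W$ be the part of the sum $a$ with
$g\in W$. It is continuous, and $\int(a-a_W)\,d\nu_p\le1-\mu(W)$. Passing to
the limit in (\ref{sub}), we get
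$$
\int(1-a)_+\,d\nu\le\int(1-a_W)_+\,d\nu\le1-\mu(W).
$$
Since $W$ is arbitrary, $a\ge1$ almost everywhere. Hence $a=1$ almost
everywhere.

{\it Step 4. Its entropy is at most $c'$.} For $t>0$ we have
$t^p\ge t+(p-1)t\ln t$. So for each $g$,
$$
(p-1)\int u(g^{-1})\ln u(g^{-1})\,d\nu_p\le1-\int u(g^{-1})\,d\nu_p .
$$
The right sides are nonnegative. By (\ref{sub}), their sum with the weights
$\mu(g)$ is
$$
1-\int a\,d\nu_p\le1-\beta+(p-1)^2\le c'(p-1)\ln2+(p-1)^2 .
$$
Sum over a finite set $W$, divide by $(p-1)\ln2$, and pass to the limit:
$$
\sum_{g\in W}\mu(g)\int u(g^{-1})\log u(g^{-1})\,d\nu\le c'.
$$
Apply (\ref{conf}) to the element $g^{-1}$ and the function
$F(u)=\log u(g)$. It shows that the last integral equals
$-\int\log u(g)\,d\nu$. Letting $W$ increase to $\Gamma$, we obtain
$h_\mu(\nu)\le c'$.

{\it Step 5. There is no invariant component.} Let ${\bf1}\in Y$ be the
constant function. For a continuous $F:Y\to[0,1]$, put
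$z(x)=F(u_x)v(x)^{p/2}$. By (\ref{gap}) and ergodicity,
$$
\langle Az,z\rangle\le\rho\|z\|_2^2+\Big(\int z\,dm\Big)^2 .
$$
By Jensen's inequality, $\int z\,dm\le\|v\|_1^{p/2}$, which tends to 0 as
$p\to1$. The terms of $\langle Az,z\rangle$ are nonnegative. Keeping those
with $g\in W$ and passing to the limit gives
$$
\sum_{g\in W}\mu(g)\int F(gu)F(u)\,u(g)^{1/2}\,d\nu\le\rho\int F^2\,d\nu .
$$
Let $F$ decrease to the indicator of the fixed point $\bf1$. We get
$\mu(W)\nu\{{\bf1}\}\le\rho\,\nu\{{\bf1}\}$. Taking $\mu(W)>\rho$ shows that
$\nu\{{\bf1}\}=0$.

A quasi-invariant probability measure is an integral of ergodic probability
measures that have the same Jacobian~\cite{GS}. Apply this to $\nu$. Almost
every component is stationary, because $a=1$ almost everywhere. An invariant
component would have $u(g)=1$ for all $g$, so it would be concentrated at
$\bf1$. Thus almost every component is non-invariant and has entropy at least
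$h_*$. Integrating, we obtain $h_\mu(\nu)\ge h_*>c'$. This contradicts
Step~4. $\triangle$

\medskip
{\it Proof of Theorem~\ref{th-LD}}. By the ergodic decomposition, we may
assume that the action is ergodic. Apply Proposition~\ref{LY} with some
$c_1\in(c,h_*)$. Iterating it gives, for all multiples $k$ of $L$,
$$
\|T^k\varphi\|_p\le2^{-c_1(p-1)k}\|\varphi\|_p+C'\|\varphi\|_1 ,
$$
where $C'$ depends neither on $k$ nor on the action.

Let $m(D)\ge2^{-cn-1}$ and $\varphi=1_D/m(D)$. Then
$\|\varphi\|_p\le m(D)^{-(p-1)}\le2\cdot2^{c(p-1)n}$. If $k$ is the least
multiple of $L$ with $k\ge cn/c_1$, then $\|T^k\varphi\|_p\le2+C'$.

The operator $\varphi\mapsto T^j\varphi-\int\varphi\,dm$ has norm at most 2
on $L^1$ and at most $\rho^j$ on $L^2$. By the Riesz--Thorin theorem, its
norm on $L^p$ is at most $2\rho^{(2-2/p)j}$. Use this with
$j=n-k\ge(1-c/c_1)n-L$. We obtain $\gamma>0$ and $n_0$, independent of the
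action and of $D$, such that
\begin{equation}\label{mix}
\|T^n\varphi-1\|_1\le2^{-\gamma n}\qquad(n\ge n_0).
\end{equation}
Now take $D=\{A^nf-\int f\,dm>2^{-\gamma n}\}$. If $m(D)\ge2^{-cn-1}$, then
$$
2^{-\gamma n}<\int\varphi\Big(A^nf-\int f\,dm\Big)dm
=\int f\,(T^n\varphi-1)\,dm ,
$$
contrary to (\ref{mix}). So $m(D)<2^{-cn-1}$. The same argument for $1-f$
completes the proof. $\triangle$

\subsection{A linear degree of stability}

\begin{theorem}\label{th-linear}
Let $\Gamma$ have property (T), let $\mu$ be simple, and let $P$ be a
computable invariant measure.

(a) If $0<c<h_*/\ell$, then $cn$ is a degree of stability for $P$.

(b) Let $P$ be ergodic, let $f$ be the indicator of a pattern on $B_r$, and
let $0<c<h_*$. There is a $\gamma>0$ such that, for all large $n$ and all
$\omega$,
$$
d_{n+r}(\omega)\le cn\ \Longrightarrow\
\Big|A^nf(\omega)-\int f\,dP\Big|\le2^{-\gamma n}.
$$
\end{theorem}
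{\it Proof}. For (a), apply Theorem~\ref{th-LD} with a rational exponent
between $c\ell$ and $h_*$, and then Proposition~\ref{suff}. For (b), apply
Theorem~\ref{th-LD} with a rational $c_1\in(c,h_*)$, and decrease $\gamma$ to
a rational number. The patterns on $B_{n+r}$ that violate the conclusion are
uniformly enumerable, and their measure is at most $2^{-c_1n}$ for large $n$.
By Lemma~\ref{def}(a), their deficiency eventually exceeds $cn$. $\triangle$

\section{Instability for group actions}

\subsection{Statement of the results}

Without property (T), instability cannot be removed by a better method of
averaging. To state this, let $\Theta$ be a computable rational valued
function on patterns, and write $\Theta_n(\omega)=\Theta(\omega^n)$. Let $b$
be a field of independent fair bits. For a field $y$ independent of $b$, let
$yb$ be the pointwise product. We call $\Theta$ {\it separating} if there are
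rationals $\alpha<\beta$ such that, for every computable ergodic field $y$,
\begin{align*}
\Pr\{\Theta_n(yb)\ge\alpha\}&\to0\quad\mbox{if $y$ has density at most }1/8,\\
\Pr\{\Theta_n(yb)\le\beta\}&\to0\quad\mbox{if $y$ has density at least }7/8.
\end{align*}
The field $yb$ is ergodic. Its density is at most $1/16$ in the first case
and at least $7/16$ in the second. So every computable estimator that
converges in probability to the density of each ergodic field is separating.
In particular, $\Theta_n=A^n\chi$ is separating.

If $\Gamma$ is amenable, the entropy of $yb$ is less than $1/2$ in the first
case and at least $7/8$ in the second. So every computable consistent
estimator of entropy, such as the compression ratio of a universal code, is
separating too.

\begin{theorem}\label{th-unstable}
Suppose that $\Gamma$ has a computable unbounded function of negative type,
and let $\Theta$ be separating.

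(a) For every order $\sigma$ there are a computable ergodic measure and a
$\sigma$-random point $\omega$ at which $\Theta_n(\omega)$ diverges.

(b) There are a computable invariant measure and a point $\omega$ that is
$\sigma$-random for every order $\sigma$, and hence Schnorr random, at which
$\Theta_n(\omega)$ diverges.
\end{theorem}
If the word problem is decidable, the hypothesis often holds with the empty
oracle. For a group that maps onto $\mathbb Z$, take the square of the
homomorphism. For an amenable group, F\o lner sets supply finitely supported
rational vectors in $\ell^2(\Gamma)$ that satisfy (\ref{almost}), and these
can be found by search. We do not know whether the empty oracle suffices for
every non-Kazhdan group with decidable word problem.

\begin{theorem}\label{th-T}
For an infinite finitely generated group $\Gamma$ and a simple measure $\mu$,
property (T) is equivalent to each of the following statements being true
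relative to every oracle that solves the word problem:

(i) some order is a degree of stability for all computable ergodic measures;

(ii) for each computable invariant measure, some order is a degree of
stability;

(iii) for each computable invariant measure, the ergodic theorem holds at all
Schnorr random points.
\end{theorem}
{\it Proof}. Under property (T) all functions of negative type are bounded,
so Theorem~\ref{th-stable} gives (i)--(iii). Otherwise take an oracle that
solves the word problem and computes an unbounded function of negative type.
Theorem~\ref{th-unstable} with $\Theta_n=A^n\chi$ refutes all three
statements. $\triangle$

\medskip
The last theorem shows how far stability extends for Kazhdan groups. Part (a),
together with Theorem~\ref{th-LD}, proves (\ref{main}). If $h_*=\infty$, then
(\ref{main}) follows from Theorem~\ref{th-LD} alone.

\begin{theorem}\label{th-tight}
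Let $\Gamma$ have property (T).

(a) Let $\mu$ be admissible, $h_*<\infty$, and $0<\delta<1/2$. There is an
ergodic measure $P$ on $\Omega$ with $\int\chi\,dP\le\delta$ and
$$
\lim_{n\to\infty}-\frac1n\log P\{A^n\chi\ge1-\delta\}=h_* .
$$

(b) Let $\mu$ be simple. Relative to a suitable oracle, there is a computable
ergodic $P$ such that, for every $c>h_*$ and all large $n$, some $\omega$ has
$d_n(\omega)\le cn$ and $A^n\chi(\omega)-\int\chi\,dP\ge1/2$.

(c) Let $\mu$ be simple and $c>h/\ell$. There are a computable ergodic
measure and a $cn$-random point $\omega$ at which $A^n\chi(\omega)$ diverges.
\end{theorem}
We prove Theorem~\ref{th-unstable} in Sections~\ref{s-gauss}--\ref{s-proof},
and Theorem~\ref{th-tight} in Section~\ref{s-poisson}.

\subsection{Method of Gaussian fields}\label{s-gauss}

We replace cutting and stacking by fields that are ergodic and yet constant
on a given ball with high probability. Let $\psi$ be a computable unbounded
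function of negative type. For rational $t>0$, let $\xi_t$ be the centered
Gaussian family on $\Gamma$ with covariance $\exp(-t\psi(g'g^{-1}))$. For
rational $p\in(0,1)$, let $\eta_{t,p}(g)=1$ if $\xi_t(g)$ exceeds the upper
$p$-quantile of the standard normal law, and $\eta_{t,p}(g)=0$ otherwise.
These fields have three properties.
\begin{itemize}
\item The field $\eta_{t,p}$ is invariant and has density $p$. Its law is
computable uniformly in $t$ and $p$. Indeed, the square root of a covariance
matrix is computable, and the boundaries of the threshold events have
probability zero.
\item For each $r$, the probability that $\eta_{t,p}$ is constant on $B_r$
tends to 1 as $t\to0$, since all the correlations tend to 1.
\item Any countable independent family of such fields, together with $b$, is
ergodic. To see this, choose $g_j$ with $\psi(g_j)\to\infty$. By subadditivity
of $\sqrt\psi$, all correlations between $B_r$ and $B_rg_j$ tend to 0. The
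values on these two sets are therefore asymptotically independent, and
(\ref{erg}) holds.
\end{itemize}

\subsection{Construction}

The construction has two parameters: a computable injective sequence of
positive integers $i(k)$, and a computable sequence $N_k\ge k$, where
$k=1,2,\dots$. Put
$$
p_k=2^{-i(k)-3},\qquad c_k=\prod_{j\le k}(p_j^2/4),\qquad n_0=0.
$$
At step $k$ we define radii $r_k<n_k$ and two fields $\eta_k,\eta'_k$ of the
form $\eta_{t,p_k}$. All these fields and $b$ are independent. Write
$$
\zeta_k=\eta'_k(1-\eta_k),\qquad y_k=\max_{j<k}\zeta_j,\qquad
z_k=\max(y_k,1-\eta_k),
$$
with $y_1=0$. The fields $y_k$ and $z_k$ are computable and ergodic. Their
densities are at most $1/8$ and at least $7/8$, respectively.

The field $\eta'_k$ will vary much more slowly than $\eta_k$. When both equal
1 near the identity, $\zeta_k$ vanishes there, but is mostly equal to 1
further away. The probability of this event stays bounded below, however
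large the radii are.

{\it Step $k$.} Make the following choices in turn.
\begin{enumerate}
\item Find $r_k>\max(N_k,n_{k-1})$ with
$\Pr\{\Theta_{r_k}(y_kb)\ge\alpha\}<2^{-k}c_k$.
\item Choose $\eta_k$ to be non-constant on $B_{r_k}$ with probability less
than $2^{-k}p_k$.
\item Find $n_k>r_k$ with $\Pr\{\Theta_{n_k}(z_kb)\le\beta\}<2^{-k}c_k$.
\item Choose $\eta'_k$ to be non-constant on $B_{n_k}$ with probability less
than $2^{-k}p_k$.
\end{enumerate}
Each choice is possible, and each can be found effectively, since the
conditions are strict inequalities between computable numbers.

For every positive integer $i$ outside the range of $i(\cdot)$, add an
independent {\it constant} field. It is identically 1 with probability
$2^{-i-3}(1-2^{-i-3})$, and identically 0 otherwise. Let $y$ be the maximum
of all the $\zeta_k$ and all the constant fields. Define $P$ to be the law of
$\omega=yb$.

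{\it Properties of the construction}. The measure $P$ is invariant. It is
ergodic if there are no constant fields. It is also computable, even if the
range of $i(\cdot)$ is not. To approximate $P$ on $B_r$, perform $K\ge r$
steps. For $k>K$, the field $\zeta_k$ is constant on $B_r$ except with
probability at most $2^{-k}$, and its density is $p_k(1-p_k)$. So, with total
error at most $2^{-K}$, we may treat every $i\notin\{i(1),\dots,i(K)\}$ as if
it carried a constant field. The resulting law is computable from $K$.

\subsection{Proof of Theorem~\ref{th-unstable}}\label{s-proof}

Consider the events
$$
G_k=\{\eta_k=1\mbox{ on }B_{r_k},\ \eta'_k=1\mbox{ on }B_{n_k}\},\qquad
H_k=\{\eta'_k=0\mbox{ on }B_{n_k}\}.
$$
We have $\Pr(G_k)\ge p_k^2/4$ and $\Pr(H_k)\ge1-2p_k$. On either event,
$\zeta_k$ vanishes on $B_{r_k}$.

Let $I$ be an infinite set of steps, not necessarily computable. Condition
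the pair $(\eta_k,\eta'_k)$ on $G_k$ if $k\in I$, and on $H_k$ otherwise.
Condition every constant field to be 0. Let $Q$ be the law of $\omega$ under
the product of these conditional laws and the law of $b$.

{\it Divergence.} Under the new law, $\omega=y_kb$ on $B_{r_k}$ for all $k$,
and $\omega=z_kb$ on $B_{n_k}$ for $k\in I$. The first $k$ pairs have been
conditioned on an event of probability at least $c_k$. Hence
$$
Q\{\Theta_{r_k}\ge\alpha\}\le2^{-k},\qquad
Q\{\Theta_{n_k}\le\beta\}\le2^{-k}\qquad(k\in I).
$$
By the Borel--Cantelli lemma,
$\liminf\Theta_n\le\alpha<\beta\le\limsup\Theta_n$ holds $Q$-almost surely.

{\it Deficiency.} Fix $n$. The law of $\omega^n$ does not change if we
replace $G_k$ by $H_k$ for all $k\in I$ with $r_k\ge n$. After this
replacement we are conditioning on a single event. Since
$2\sum_i2^{-i-3}=1/4$, its probability is at least
$$
\frac34\prod_{k\in I,\ r_k<n}\frac{p_k^2}4 .
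$$
The ratio $Q(\omega^n)/P(\omega^n)$ is at most the reciprocal of this number.
By Lemma~\ref{def}(c), for $Q$-almost every $\omega$,
\begin{equation}\label{cost}
d_n(\omega)\le\sum_{k\in I,\ r_k<n}(2i(k)+8)+O(1).
\end{equation}
It remains to choose the parameters.

For (a), let $i(k)=k$ and let $I$ consist of all steps. Choose $N_k\ge k$
computably so that $\sigma(N_k)\ge\sum_{j\le k}(2j+8)$. Then $P$ is ergodic,
and the sum in (\ref{cost}) is at most $\sigma(n)$.

For (b), let $i(\cdot)$ enumerate an undecidable set, and put $N_k=k$. For
any order $\sigma$ and constant $C$, there are infinitely many $k$ with
$2i(k)+C\le\sigma(k)$. Otherwise $i(k)$ would have a computable lower bound
tending to infinity, and its range would be decidable. List all orders as
$\sigma_1,\sigma_2,\dots$; the list need not be effective. The minimum of
finitely many orders is an order, so we can choose $k_1<k_2<\cdots$ with
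$$
\sum_{l\le j}(2i(k_l)+8)\le\min_{l\le j}\sigma_l(k_j)\qquad\mbox{for all }j.
$$
Let $I=\{k_1,k_2,\dots\}$. Since $r_k>k$, for each $l$ the sum in
(\ref{cost}) is at most $\sigma_l(n)$ for all large $n$. Schnorr randomness
follows from Lemma~\ref{def}(d). $\triangle$

\subsection{Poisson fields and the proof of
Theorem~\ref{th-tight}}\label{s-poisson}

Let $\Gamma$ preserve a $\sigma$-finite measure $\Lambda$ on a space $M$.
Call the action {\it transient} if
$$
\sum_g\mu^{*n}(g)\,\Lambda(D\cap g^{-1}D)\to0
$$
for all $D$ of finite measure. It is enough to check this on an increasing
sequence of sets of finite measure that exhausts $M$. Countable disjoint
unions of transient actions are transient.

Let $\Pi$ be a Poisson process with intensity $\Lambda$, and let $F\subset M$
have finite measure. Put $\omega(g)=1$ if $\Pi$ meets $g^{-1}F$, and
$\omega(g)=0$ otherwise. This {\it Poisson field} is invariant, has density
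at most $\Lambda(F)$, and satisfies
\begin{equation}\label{paint}
A^n\chi(\omega)\ge\mu^{*n}\{g:gz\in F\}\qquad\mbox{for every }z\in\Pi .
\end{equation}
For a transient action the field is ergodic. Indeed, $\omega^r$ depends only
on the points in $D=\bigcup_{g\in B_r}g^{-1}F$, and $(g\omega)^r$ only on
those in $g^{-1}D$. For suitable $g$ the intersection of these sets has
arbitrarily small measure. The two patterns are then almost independent, and
(\ref{erg}) holds.

{\it Proof of (a).} Let $(Y,\nu)$ be an ergodic stationary space with
$0<h_\mu(\nu)<c$. Its Maharam extension is the space $Y\times(0,\infty)$ with
the action
$$
g(y,t)=(gy,\ t/J(g,y)),
$$
which preserves $d\nu\,dt$. The map
$(g_1,g_2,\dots;y)\mapsto(g_2,g_3,\dots;g_1y)$ preserves
$\mu^{\mathbb N}\times\nu$ and is ergodic \cite[Chapter 2]{BQ}. The function
$\log J(g_1,y)$ is integrable, since $J$ is integrable and the entropy is
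finite. By Birkhoff's theorem, almost surely
$$
-\frac1n\log J(g_n\cdots g_1,y)\to h_\mu(\nu).
$$
So the coordinate $t$ tends to infinity along the walk, and the extension is
transient. Moreover, for large $n$, at least half of the points
$z\in Y\times(0,1]$, by measure, satisfy
\begin{equation}\label{land}
\mu^{*n}\{g:gz\in Y\times(0,2^{cn}]\}\ge1-\delta .
\end{equation}

Choose such spaces $(Y_j,\nu_j)$ and numbers $c_j>h_\mu(\nu_j)$ with
$c_j\to h_*$. For all $j,n\ge1$ take a copy of the extension of $Y_j$, and
multiply its measure by
$$
w_{j,n}=\delta\,2^{-j-1}n^{-2}\,2^{-c_jn}.
$$
Let $M$ be the disjoint union of these copies. Let $F$ meet the copy $(j,n)$
in $Y_j\times(0,2^{c_jn}]$. Then $\Lambda(F)\le\delta$, and the law $P$ of
the Poisson field is ergodic.

Fix $j$. For large $n$, with probability at least $w_{j,n}/4$ the process has
a point in the copy $(j,n)$ that satisfies (\ref{land}). By (\ref{paint}),
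$$
\limsup_{n\to\infty}-\frac1n\log P\{A^n\chi\ge1-\delta\}\le c_j .
$$
Let $j\to\infty$. The opposite inequality for the lower limit follows from
Theorem~\ref{th-LD}.

{\it Proof of (b).} Take the measure from (a) with $\delta=1/4$, and an
oracle that computes it. Apply Lemma~\ref{def}(b) to the set
$\{A^n\chi\ge3/4\}$.

{\it Proof of (c).} Choose rationals $h'>h$ and $0<\ell'<\ell$ with
$h'/\ell'<c$. Put $n_k=k!$ and
$$
F_k=\{g:\mu^{*n_k}(g)\ge2^{-h'n_k},\ |g|>\ell'n_k\}.
$$
Then $|F_k|\le2^{h'n_k}$, and $\mu^{*n_k}(F_k)\to1$ by (\ref{walk}). Let
$\Gamma$ act on $M=\Gamma\times\{1,2,\dots\}$ by left multiplication. Give
each point $(g,k)$ the mass $w_k=2^{-h'n_k-k-2}$, and put
$F=\bigcup_kF_k\times\{k\}$.

The action is transient, because $\mu^{*n}(g)\to0$ for each $g$. So the law
$P$ of the Poisson field is ergodic, with density at most $1/4$. It is
computable, because the layers $k>K$ affect $\omega^r$ with probability at
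most $|B_r|2^{-K}$.

For each $k$, condition the number of points at $(e,k)$ to be positive. Let
$Q$ be the resulting law of the field. The $k$th condition has probability at
least $w_k/2$, and it can affect $\omega^r$ only if $\ell'n_k<r$. By
Lemma~\ref{def}(c), for $Q$-almost every $\omega$,
$$
d_r(\omega)\le\sum_{k:\ \ell'n_k<r}(h'n_k+k+3)+O(1)\le(h'/\ell'+o(1))\,r .
$$
Thus $\omega$ is $cr$-random. At the radii $r_k=\lfloor\ell'n_k\rfloor$ the
sum is $o(r_k)$. By Theorem~\ref{th-linear}(b),
$A^{r_k}\chi(\omega)\to\int\chi\,dP\le1/4$. On the other hand, (\ref{paint})
gives $A^{n_k}\chi(\omega)\ge\mu^{*n_k}(F_k)\to1$. $\triangle$

\subsection{The exponent for $SL_d(\mathbb Z)$}

Let $\Gamma=SL_d(\mathbb Z)$ with $d\ge3$; this group has property (T). A
{\it Furstenberg measure} is a measure $\mu$ of full support whose Poisson
boundary is the flag variety of $\mathbb R^d$ with its rotation invariant
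measure. Assume that $\sum_g\mu(g)\log\|g\|<\infty$. Such measures exist; see
\cite[Chapter VI]{Mar}. Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov
exponents of $\mu$.

\begin{corollary}\label{cor-SL}
For such $\Gamma$ and $\mu$, the limit in (\ref{main}) equals
$d\min(\lambda_1,-\lambda_d)$.
\end{corollary}
{\it Proof}. Boutonnet and Houdayer \cite[Theorem E]{BH} proved that every
non-invariant ergodic stationary space has as a factor a nontrivial partial
flag variety with its rotation invariant measure. It therefore has as a
factor the Grassmannian of $k$-planes for some $1\le k<d$. These
Grassmannians are themselves stationary, ergodic and non-invariant. Entropy
does not increase under factors, so $h_*$ is the least of their entropies.

The Jacobian of $g$ at a plane $V$ is $|\det(g|_V)|^{-d}$. By Furstenberg's
formula for Lyapunov exponents (see \cite{BQ}), the entropy of the $k$th
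Grassmannian is $d(\lambda_1+\dots+\lambda_k)$. This is concave in $k$, so
its minimum is at $k=1$ or $k=d-1$. Finally,
$\lambda_1+\dots+\lambda_{d-1}=-\lambda_d$. $\triangle$

\medskip
The exponent can be seen on the torus $\mathbb R^d/\mathbb Z^d$. Let $f$ be
the indicator of a small neighbourhood of 0, and let $\varepsilon>0$. A walk
that starts within distance $2^{-(\lambda_1+\varepsilon)n}$ of 0 is in this
neighbourhood at time $n$ with probability tending to 1. So $A^nf$ is close
to 1 on a set of measure of order $2^{-d(\lambda_1+\varepsilon)n}$. The dual
action gives $-\lambda_d$ in place of $\lambda_1$. By the corollary, one of
these two actions has the worst exponent among all probability preserving
actions of the group.

\end{document}
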